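# Limit Laws for Mappings of Sample Means and the Codimension of Non-Normality

Claude

*Autonomous unpublished manuscript*

## FOREWORD

The delta method obtains a limit law for a function of an asymptotically normal sequence from a derivative. Here we assume only that a limit law exists, and show that its form is governed by the size of the set of means at which it occurs.

For a Lipschitz mapping on a separable Banach space, at the rate $\sqrt N$, the result is as follows. Outside a set of means of codimension $m+1$, measured on finite-dimensional slices, every limit law is that of a normal vector plus a positively homogeneous Lipschitz function of $m$ further normal variables.

A parallel theorem holds for every Borel mapping on $\mathbb R^d$. It requires convergence in total variation to a nonsingular normal law, and a scalar rate that varies regularly with nonzero index. The exceptional set then has Hausdorff dimension at most $d-m-1$. In both theorems the list of laws and the bound are sharp.

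## CONTENTS

1. Introduction
2. Difference Quotients, Randomized Mappings
3. Limit Laws at a Single Point
4. Magnification of Sets and Splitting of Distributions
5. Dimension and the Limit Laws of Borel Mappings
6. Codimension and the Limit Laws of Lipschitz Mappings

## 1. Introduction

Let $f$ map a separable Banach space $Z$ into $\mathbb R^n$, and let

$$\sqrt N(\mathbf z_N-\theta)\Rightarrow\mathfrak z, \tag{1.1}$$

where $\mathfrak z$ is centered Gaussian and $\Rightarrow$ denotes convergence in distribution. Suppose we know that

$$\sqrt N\,(f(\mathbf z_N)-f(\theta))\Rightarrow X, \tag{1.2}$$

but have no derivative of $f$. What can the law of $X$ be, and for how many means $\theta$ can it fail to be normal?

King [**14**] proved (1.2) when $f$ is Lipschitzian at $\theta$ and its upper pseudo-derivative is single-valued in almost every direction. The limit is then that derivative evaluated at $\mathfrak z$. In his opening example, a constrained least squares problem, the limit is the positive part of a normal variable. This happens only when the mean lies on the boundary of the constraint.

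A simple example shows that (1.2) does not require a derivative. Let $f:\mathbb R^2\to\mathbb R^2$ rotate each $x\ne0$ through the angle $\log|x|$, with $f(0)=0$. This mapping is Lipschitz. For means of standard normal vectors, $\sqrt Nf(\mathbf z_N)$ is exactly standard normal. Yet the difference quotients at $0$ in a direction $h$ cluster at every point of the circle of radius $|h|$.

Nevertheless the pattern of King's example is universal. Write $\zeta_m$ for a standard normal vector in $\mathbb R^m$, and put $\chi_m=|\zeta_m|$. Theorem 6.2 says that for any Lipschitz $f$, outside a set of means of codimension $m+1$, every limit in (1.2) has the form

$$\mathfrak g+\varphi(\zeta_m). \tag{1.3}$$

Here $\mathfrak g$ is an independent centered normal vector, and $\varphi$ is positively homogeneous and Lipschitz. Codimension is understood in the sense of Definition 6.1. Thus non-normal limits are confined to codimension one. Outside codimension two, the only possibility is a normal vector plus multiples of the positive and negative parts of one normal variable.

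In $\mathbb R^d$ even continuity can be dropped, provided $\mathfrak z$ is nonsingular and (1.1) holds in total variation. Let $f$ be Borel, and replace $\sqrt N$ by a regularly varying rate of index $\alpha/2\neq0$. Theorem 5.2 says that outside a set of Hausdorff dimension at most $d-m-1$, every limit has the form

$$\mathfrak g+\chi_m^{\alpha}\,Y, \tag{1.4}$$

with $\mathfrak g,\chi_m,Y$ independent and $\mathfrak g=0$ unless $\alpha=1$. The rate and the covariance may depend on $\theta$ in any way. The theorem applies to every Borel selection of solutions of a stochastic program whose data are $d$ such sample moments. It also gives a converse to the usual count of degrees of freedom: $Nf(\mathbf z_N)$ can be asymptotically $\chi_k^2$ only on a set of means of dimension at most $d-k$.

Neither theorem asserts that a limit exists. Section 2 reduces (1.2) to a statement about Gaussian inputs, and Section 3 gives a necessary and sufficient condition for existence at one point of $\mathbb R^d$. Section 4 contains the tools that relate different points, and Sections 5 and 6 prove the main theorems.

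Work on the generalized delta method starts from a directional derivative; see Shapiro [**18**], Dümbgen [**10**] and Fang and Santos [**11**]. For solutions of optimization problems, King and Rockafellar [**15**] and Brunel [**6**] derive non-normal limits from second-order hypotheses. Davis, Drusvyatskiy and Jiang [**8**] obtain normal limits under conditions that are generic for semialgebraic problems.

For a general Lipschitz mapping, Rademacher's theorem and its extension by Aronszajn [**1**] give normality outside a null set. They cannot give a dimension bound, since on the line any null set lies in a set of nondifferentiability (Zahorski [**21**]). Le Cam's almost-everywhere convolution theorem for estimators [**19**, Ch. 8] likewise leaves a null set, although Vovk [**20**] showed that points of superefficiency are countable for a real parameter. Codimension bounds are known for the singular sets of convex functions (Zajíček [**22**]), and for points at which the magnifications of a function converge to a nonconstant limit (Del Nin [**9**]). Both rest on convergence of the magnified functions, whereas we have only convergence of their distributions.

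Three ideas in the proofs are borrowed. Repeated magnification is Federer's method of dimension reduction [**12**]. The use of Gaussian integrals to place the limiting set in an analytic variety comes from the work of Kirchheim and Preiss [**16**] on uniformly distributed measures. The normal summand is split off as in Hájek's convolution theorem [**13**].

We close with some notation. Equality in distribution is written $\sim$. Distinct random variables in a formula such as (1.4) are independent, and normal laws may be degenerate unless we say otherwise. Weak convergence is metrized by
$$\beta(X,X')=\sup\{|E\psi(X)-E\psi(X')| : |\psi|\le1,\ \operatorname{Lip}\psi\le 1\}.$$
For $s>0$, $\mathcal H^s_\delta(A)$ is the infimum of $\sum(\operatorname{diam}C_i)^s$ over countable covers of $A$ by sets of diameter at most $\delta$. Its limit as $\delta\downarrow0$ is the outer measure $\mathcal H^s(A)$, and $\dim$ is Hausdorff dimension. No measurability of $A$ is needed.

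## 2. Difference Quotients, Randomized Mappings

This section replaces $\mathbf z_N$ by a Gaussian variable and provides limits for difference quotients that may oscillate. Put
$$\Delta_r(\theta;x)=r^{-1}[f(\theta+rx)-f(\theta)].$$
A positive Borel function $b$ has *index* $\alpha$ if $b(tr)/b(r)\to t^\alpha$ as $r\downarrow0$, for every $t>0$.

**Definition 2.1.** The law of $X$ is a *limit law of index $\alpha$* of $f$ at $\theta$, for the centered Gaussian variable $\mathfrak z$, if

$$\frac{f(\theta+r\mathfrak z)-c}{b(r)}\Rightarrow X\quad\text{as } r\downarrow0 \tag{2.1}$$

for some $c\in\mathbb R^n$ and some $b$ of index $\alpha$. It is a *standard* limit law if $c=f(\theta)$ and $b(r)=r$.

**Proposition 2.2.** *Assume (1.1) and one of the following:*

*(i) $Z=\mathbb R^d$, $f$ is Borel, $\mathfrak z$ is nonsingular, and (1.1) holds in total variation;*

*(ii) $f$ is Lipschitz, $c=f(\theta)$ and $b(r)=r$.*

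*Then (2.1) holds if and only if $(f(\mathbf z_N)-c)/b(N^{-1/2})\Rightarrow X$.*

**Proof.** Let $r'=N^{-1/2}$ and $(N+1)^{-1/2}\le r\le r'$. In case (i), the total variation distance between $\mathbf z_N$ and $\theta+r\mathfrak z$ tends to zero, and $b(r)/b(r')\to1$ by the uniform convergence theorem [**4**, Thm. 1.2.1]. In case (ii), let $\ell$ be the Lipschitz constant. The maps $\Delta_r(\theta;\cdot)$ are $\ell$-Lipschitz, and
$$|\Delta_r(\theta;x)-\Delta_{r'}(\theta;x)|\le2\ell\|x\|\,|r/r'-1|.$$
Hence the $\beta$-distance between the two quotients tends to zero. □

For means of independent, identically distributed vectors with finite nonsingular covariance, convergence in total variation holds whenever some partial sum has a nonzero absolutely continuous component. This is Prohorov's theorem; see [**3**].

A *kernel* $\kappa$ on $\mathbb R^d$ is a measurable family $(\kappa_x)_{x\in\mathbb R^d}$ of probability measures on $\mathbb R^n$. We treat it as a randomized mapping: $\kappa(\xi)$ is a random vector whose conditional law, given $\xi=x$, is $\kappa_x$. A Borel function is a kernel. If $\xi$ has a density, changing $\kappa$ on a null set does not affect the law of $\kappa(\xi)$. The next lemma is the compactness theorem for Young measures; cf. Ball [**2**].

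**Lemma 2.3.** *Let $\kappa_j$ be kernels on $\mathbb R^d$ such that $\kappa_j(\zeta_d)$ is tight. There are a subsequence and a kernel $\kappa$ such that $\kappa_j(\xi_j)\Rightarrow\kappa(\xi)$ along it whenever the densities of $\xi_j$ converge in $L^1$ to that of $\xi$.*

**Proof.** Let $S$ be the one-point compactification of $\mathbb R^n$. Weak-star compactness in the dual of $L^1(\mathbb R^d;C(S))$ gives a subsequence and a kernel with values in $S$ that has the stated property. By tightness, $\kappa(\zeta_d)$ puts no mass at infinity. Since $\zeta_d$ has a positive density, almost no $\kappa_x$ does. □

We also need the convergence of types, in this form.

**Lemma 2.4.** *Suppose $X_j\Rightarrow X$ and $u_j+a_jX_j\Rightarrow X'$, where $a_j>0$ and neither limit is constant. Then $(a_j,u_j)$ has a cluster point in $(0,\infty)\times\mathbb R^n$.*

**Proof.** Let $\tilde X_j$ be an independent copy of $X_j$. Both $X_j-\tilde X_j$ and $a_j(X_j-\tilde X_j)$ have limit laws other than $\delta_0$. Hence $a_j$ stays away from $0$ and $\infty$, and tightness bounds $u_j$. □

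## 3. Limit Laws at a Single Point

Convergence in (2.1) carries information about all dilates of $\mathfrak z$ at once. That information determines a distribution on each sphere.

**Lemma 3.1.** *Let $m\ge1$, let $\xi$ be either $\zeta_m$ or uniform on the unit ball of $\mathbb R^m$, and let $\omega$ be uniform on the unit sphere. Suppose a kernel satisfies*
$$\kappa(t\xi)\sim t^\alpha X\quad\text{for all }t>0.$$
*Then there is a random vector $Y$ such that $\kappa(\rho\omega)\sim\rho^\alpha Y$ for almost all $\rho>0$. Its law depends only on $\alpha$ and the laws of $\xi$ and $X$, and $X\sim|\xi|^\alpha Y$.*

*If $\alpha=1$ and $\kappa$ is a Lipschitz function, then $X\sim\varphi(\xi)$ for a positively homogeneous Lipschitz $\varphi$.*

**Proof.** For bounded continuous $\psi$ put $q(\rho)=E\psi(\kappa(\rho\omega))$. Up to a constant factor, $t^mE\psi(t^\alpha X)$ equals
$$\int_0^\infty q(\rho)\rho^{m-1}e^{-\rho^2/2t^2}d\rho\qquad\text{or}\qquad\int_0^tq(\rho)\rho^{m-1}d\rho .$$
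These determine $q$ almost everywhere, by uniqueness of Laplace transforms in the first case and by differentiation in the second. Let $\psi$ run through a countable determining family. We find that the hypothesis fixes the law of $\kappa(\rho\omega)$ for almost every $\rho$.

For each $\tau>0$, the kernel $x\mapsto\tau^{-\alpha}\kappa(\tau x)$ satisfies the same hypothesis. So the law $\mu_\rho$ of $\rho^{-\alpha}\kappa(\rho\omega)$ satisfies $\mu_{\tau\rho}=\mu_\rho$ for almost all $\rho$. By Fubini's theorem, $\mu_\rho$ is almost everywhere constant.

In the Lipschitz case $\mu_\rho$ is continuous in $\rho$, so $Y\sim\kappa(\omega)$. Take $\varphi(x)=|x|\kappa(x/|x|)$ and $\varphi(0)=0$. □

The following criterion is a distributional analogue of the theorem of Repnikov and Eidelman [**17**], which compares Gaussian averages with averages over balls.

**Theorem 3.2.** *Let $f:\mathbb R^d\to\mathbb R^n$ be Borel, let $\mathfrak z$ have nonsingular covariance $\Sigma$, and let $b$ have index $\alpha$. Let $\mathbf v$ be uniform on $\{x:x\cdot\Sigma^{-1}x\le1\}$. Then the quotient in (2.1) converges in distribution if and only if*
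$$(f(\theta+r\mathbf v)-c)/b(r)$$
*does. In that case $X\sim\chi_d^\alpha Y$ for some $Y$.*

*If $f$ is Lipschitz and the limit law is standard, then $X\sim\varphi(\mathfrak z)$ for a positively homogeneous Lipschitz $\varphi$.*

**Proof.** We may take $\Sigma=I$. Put $\kappa_r(x)=(f(\theta+rx)-c)/b(r)$. Suppose $\kappa_r(\xi)\Rightarrow X'$, where $\xi$ is one of $\mathfrak z,\mathbf v$. Then for every $t>0$,
$$\kappa_r(t\xi)=\frac{b(tr)}{b(r)}\,\kappa_{tr}(\xi)\Rightarrow t^\alpha X'.$$
In either case $\kappa_r(\zeta_d)$ is tight along every sequence $r\downarrow0$. Each limit kernel from Lemma 2.3 satisfies the hypothesis of Lemma 3.1, always with the same $Y$. Hence $\kappa_r(\xi')\Rightarrow|\xi'|^\alpha Y$ for both $\xi'=\mathfrak z$ and $\xi'=\mathbf v$.

For the last assertion, apply Lemma 3.1 to a locally uniform cluster point of $\Delta_r(\theta;\cdot)$. □

In finite dimensions, then, every standard limit law of a Lipschitz mapping is one that King's theorem produces, possibly for a different mapping. The mapping itself must be directionally differentiable once the covariance is allowed to vary.

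**Proposition 3.3.** *Let $f:\mathbb R^d\to\mathbb R^n$ be Lipschitz. Suppose it has a standard limit law at $\theta$ for every covariance in a nonempty open set of positive definite matrices. Then $f$ is Hadamard directionally differentiable at $\theta$.*

**Proof.** Let $g,\tilde g$ be locally uniform cluster points of $\Delta_r(\theta;\cdot)$. For bounded continuous $\psi$ put $w=\psi\circ g-\psi\circ\tilde g$. Then $\int w(x)e^{-x\cdot Qx}dx=0$ for an open set of positive definite $Q$.

Differentiating in $Q$ shows that all moments of $(w(x)+w(-x))e^{-x\cdot Qx}$ vanish. Its Fourier transform is entire, so $w$ is odd. As $\psi$ is arbitrary, $\tilde g(h)\in\{g(h),g(-h)\}$ for every $h$.

The cluster set of the bounded continuous curve $r\mapsto\Delta_r(\theta;h)$ as $r\downarrow0$ is connected and has at most two points. So the curve converges. The Lipschitz property makes this a Hadamard limit. □

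## 4. Magnification of Sets and Splitting of Distributions

We now prepare to compare limit laws at neighboring points. We begin with an observation.

Let a class of *small* sets be closed under subsets and countable unions. Suppose $E$ is not small and $D$ maps $E$ into a separable metric space. Then there is a point $\theta^*\in E$ such that

$$D^{-1}(U)\text{ is not small, for every neighborhood }U\text{ of }D(\theta^*). \tag{4.1}$$

Otherwise Lindelöf's theorem would cover $E$ by countably many small sets.

The first lemma is the standard step in dimension reduction.

**Lemma 4.1.** *Let $s>0$, let $A_j\subset\mathbb R^p$ satisfy $\mathcal H^s(A_j)>0$, and let $\rho_j>0$. There are $\theta_j\in A_j$, $r_j\in(0,\rho_j)$ and a compact set $K$ with $\mathcal H^s(K)>0$ such that, along one subsequence, every $h\in K$ is the limit of points $h_j$ with $\theta_j+r_jh_j\in A_j$.*

**Proof.** Some closed ball with center $\theta_j\in A_j$ and radius $r_j<\rho_j$ satisfies
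$$\mathcal H^s_\infty(A_j\cap B(\theta_j,r_j))\ge r_j^s/2 .$$
If not, put $\delta=\rho_j/2$. Every $C\subset A_j$ of diameter at most $\delta$ would satisfy $\mathcal H^s_\delta(C)=\mathcal H^s_\infty(C)\le\frac12(\operatorname{diam}C)^s$. For bounded $A\subset A_j$ this gives $\mathcal H^s_\delta(A)\le\frac12\mathcal H^s_\delta(A)<\infty$, and so $\mathcal H^s(A_j)=0$.

Along a subsequence, the closures of $r_j^{-1}(A_j-\theta_j)\cap B(0,1)$ converge in the Hausdorff metric to a compact set $K$. Any open cover of $K$ eventually covers these sets. Hence $\mathcal H^s_\infty(K)\ge1/2$. □

**Lemma 4.2.** *Let $\mathcal A$ be the common zero set of a family of real-analytic functions on an open subset of $\mathbb R^p\times\mathbb R^q$, and let $\pi$ be the projection onto $\mathbb R^p$. Suppose $\mathcal H^s(\pi\mathcal A)>0$, where $s>k-1$ and $k\geq1$ is an integer. Then there is an analytic map $v\mapsto(h(v),w(v))$ from a ball about $0$ in $\mathbb R^k$ into $\mathcal A$, with $h'(0)$ injective.*

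**Proof.** Among connected analytic submanifolds $M$ of the open set with $\mathcal H^s(\pi(M\cap\mathcal A))>0$, choose one of least dimension. It is not a point.

Let $G$ be analytic on $M$ and not identically zero. In a chart, each zero of $G$ belongs to a set $\{\partial^IG=0,\ \nabla\partial^IG\ne0\}$ for some multi-index $I$. So the zeros are covered by countably many connected submanifolds of smaller dimension. By minimality,

$$\mathcal H^s(\pi(\mathcal A\cap\{G=0\}))=0. \tag{4.2}$$

It follows that every function of the family vanishes identically on $M$. That is, $M\subset\mathcal A$.

Let $l$ be the maximal rank of $\pi$ on $M$. We have $l\ge1$ because $\pi M$ is not a point. Let $\Pi_x$ be the orthogonal projection onto the tangent space of $M$ at $x$, and let $G(x)$ be the sum of the squared $l\times l$ minors of $\pi\Pi_x$. By (4.2), the image of $\{G\ne0\}$ has positive $\mathcal H^s$ measure. By the rank theorem, this image is a countable union of $l$-dimensional manifolds. Thus $l\ge s$, and so $l\ge k$. Restrict a chart at a point of rank $l$ to a suitable $k$-plane. □

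**Lemma 4.3.** *Let $\kappa$ be a kernel on $\mathbb R^k\times\mathbb R^m$, let $\zeta=(\zeta',\zeta'')$ be standard normal there, and fix $t>0$. Suppose that for some matrix $A$,*
$$\kappa((h,0)+t\zeta)\sim Ah+X\quad\text{for all }h\in\mathbb R^k .$$
*Then for each $y\in\mathbb R^n$ and almost every $x\in\mathbb R^k$,*

$$E\,e^{iy\cdot[\kappa(x,t\zeta'')-Ax]}=e^{t^2|A^Ty|^2/2}\,E\,e^{iy\cdot X}. \tag{4.3}$$

**Proof.** Multiply both sides by $e^{iy\cdot Ax}$. This gives two bounded functions of $x$. At $x=h+t\zeta'$, each has expectation $e^{iy\cdot Ah}Ee^{iy\cdot X}$, for every $h$. Convolution with a Gaussian density is injective on bounded functions, so the two agree almost everywhere. □

## 5. Dimension and the Limit Laws of Borel Mappings

Throughout this section $Z=\mathbb R^d$ and $\mathfrak z$ is nonsingular.

**Definition 5.1.** For $0\le m\le d$ and $\alpha\ne0$, let $\mathcal L_m^\alpha$ be the class of laws of
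$$A\zeta_{d-m}+\chi_m^\alpha Y .$$
Here $Y$ is any random vector in $\mathbb R^n$, and $A$ is a matrix that vanishes unless $\alpha=1$. The second term is omitted when $m=0$.

Thus $\mathcal L_0^1$ consists of centered normal laws, and $\mathcal L_0^\alpha=\{\delta_0\}$ for $\alpha\ne1$. By Theorem 3.2, every limit law of index $\alpha\neq0$ belongs to $\mathcal L_d^\alpha$.

**Theorem 5.2.** *Let $f:\mathbb R^d\to\mathbb R^n$ be Borel, and let $0\le m<d$. Let $E_m$ be the set of $\theta$ at which $f$ has, for some nonsingular $\mathfrak z$ and some $\alpha\ne0$, a limit law of index $\alpha$ outside $\mathcal L_m^\alpha$. Then*
$$\dim E_m\le d-m-1 .$$

**Proof.** Put $k=d-m$, and suppose $\mathcal H^s(E_m)>0$ for some $s>k-1$.

*Step 1: a common law.* For each $\theta\in E_m$, choose $X_\theta,\alpha_\theta,\mathfrak z_\theta,c_\theta,b_\theta$ as in the definition of $E_m$. Let $D(\theta)$ consist of the law of $X_\theta$, the index $\alpha_\theta$ and the covariance of $\mathfrak z_\theta$. Choose $\theta^*$ as in (4.1), the small sets being the $\mathcal H^s$-null sets. Write $X$ and $\alpha$ for its data. After a linear change of variables, $\mathfrak z_{\theta^*}=\zeta$ is standard normal.

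We shall show that the law of $X$ lies in $\mathcal L_m^\alpha$, which is a contradiction. Note that $X$ is not constant. Indeed $X\sim\chi_d^\alpha Y$ has no atom away from zero, and $\delta_0\in\mathcal L^\alpha_m$.

Enumerate the positive rationals as $t_1=1,t_2,\dots$. By (4.1) and countable subadditivity, there are numbers $\rho_j>0$ and sets $A_j\subset E_m$ with $\mathcal H^s(A_j)>0$ and the following property. For $\theta\in A_j$, the point $D(\theta)$ is within $1/j$ of $D(\theta^*)$, and

$$\beta\left(\frac{f(\theta+rt_i\mathfrak z_\theta)-c_\theta}{b_\theta(r)},\ t_i^{\alpha_\theta}X_\theta\right)<\frac1j\qquad(r<\rho_j,\ i\le j). \tag{5.1}$$

*Step 2: the first magnification.* Take $\theta_j,r_j,K$ from Lemma 4.1, and put
$$\kappa_j(x)=\frac{f(\theta_j+r_jx)-c_{\theta_j}}{b_{\theta_j}(r_j)} .$$
By (5.1), $\kappa_j(\mathfrak z_{\theta_j})\Rightarrow X$. Also $\mathfrak z_{\theta_j}\to\zeta$ in total variation. Lemma 2.3 therefore gives a limit kernel $\kappa$ with $\kappa(\zeta)\sim X$.

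Let $h\in K$. Choose $h_j\to h$ with $\theta_j'=\theta_j+r_jh_j\in A_j$. For rational $t>0$, (5.1) at $\theta'_j$ gives
$$\kappa_j(h_j+t\mathfrak z_{\theta_j'})=u_j+a_jX_{j,t},\qquad X_{j,t}\Rightarrow t^\alpha X,$$
where
$$u_j=\frac{c_{\theta'_j}-c_{\theta_j}}{b_{\theta_j}(r_j)},\qquad a_j=\frac{b_{\theta_j'}(r_j)}{b_{\theta_j}(r_j)}$$
do not depend on $t$. The left side converges in distribution to $\kappa(h+t\zeta)$. This limit is not constant, for otherwise almost all $\kappa_x$ would be the same point mass and $X$ would be constant.

Lemma 2.4 now provides $a>0$ and $u\in\mathbb R^n$ such that

$$\kappa(h+t\zeta)\sim u+at^\alpha X\quad\text{for all }t>0. \tag{5.2}$$

This holds first for rational $t$, and then for all $t$ by continuity.

*Step 3: a manifold of such points.* Let $\mathcal A$ be the set of all $(h,a,u)$, with $a>0$, that satisfy (5.2). A law is determined by its convolution with a Gaussian density. So $\mathcal A$ is the common zero set of the functions

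$$E\,e^{-|\kappa(h+t\zeta)-y|^2}-E\,e^{-|u+at^\alpha X-y|^2},\qquad t>0,\ y\in\mathbb R^n. \tag{5.3}$$

The first term is analytic in $h$, being the Gaussian convolution of a bounded function. The second is analytic in $(a,u)$. Indeed, for complex $(a,u)$ near a real point with $a>0$, we have $\operatorname{Re}a^2>0$, and $\exp(-\sum_i(u_i+at^\alpha x_i-y_i)^2)$ is bounded uniformly in $x\in\mathbb R^n$.

The projection of $\mathcal A$ contains $K$. Lemma 4.2 gives an analytic map $v\mapsto(h(v),a(v),u(v))\in\mathcal A$ on a ball in $\mathbb R^k$, with $h'(0)$ injective.

*Step 4: the second magnification.* Put
$$\kappa^r(x)=\frac{\kappa(h(0)+rx)-u(0)}{a(0)r^\alpha}.$$
For $v\in\mathbb R^k$ and small $r$, (5.2) becomes

$$\kappa^r(h_r+t\zeta)\sim u_r+a_rt^\alpha X, \tag{5.4}$$

where
$$h_r=\frac{h(rv)-h(0)}r\to h'(0)v,\qquad a_r=\frac{a(rv)}{a(0)}\to1,\qquad u_r=\frac{u(rv)-u(0)}{a(0)r^\alpha}.$$
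Since $\kappa^r(\zeta)\sim X$, Lemma 2.3 gives a limit kernel $\hat\kappa$ along some sequence $r\downarrow0$. There are three cases.

- If $\alpha<1$, then $u_r\to0$.
- If $\alpha=1$, then $u_r\to u'(0)v/a(0)$.
- If $\alpha>1$, then (5.4) shows that $u_r$ is bounded along the sequence, so $u'(0)=0$. The same argument applies with any point of the ball in place of $0$. Hence $u$ is constant and $u_r=0$.

Rotate so that the range of $h'(0)$ is $\mathbb R^k\times\{0\}$. We have found a matrix $A$, vanishing unless $\alpha=1$, such that
$$\hat\kappa((h,0)+t\zeta)\sim Ah+t^\alpha X\qquad(h\in\mathbb R^k,\ t>0).$$

*Step 5: splitting.* Define a kernel on $\mathbb R^m$ by $\lambda(x'')=\hat\kappa(\zeta',x'')-A\zeta'$. Apply Lemma 4.3, and integrate (4.3) against the law of $\zeta'$. This shows that $\lambda(t\zeta'')$ has characteristic function
$$e^{t^2|A^Ty|^2/2}\,E\,e^{it^\alpha y\cdot X}.$$
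Put $W=\lambda(\zeta'')$. Since $\alpha=1$ or $A=0$, we obtain
$$\lambda(t\zeta'')\sim t^\alpha W\quad(t>0),\qquad X\sim A\zeta_k+W,$$
with $\zeta_k$ independent of $W$.

If $m\ge1$, Lemma 3.1 gives $W\sim\chi_m^\alpha Y$. If $m=0$, then $W\sim t^\alpha W$ for every $t$, so $W=0$. In both cases the law of $X$ belongs to $\mathcal L_m^\alpha$. □

Neither the classes nor the bound can be reduced.

**Proposition 5.3.** *Let $\alpha\ne0$.*

*(i) Each law in $\mathcal L_m^\alpha$ is a limit law of index $\alpha$ of some Borel mapping at every point of a subspace of dimension $d-m$.*

*(ii) If $k>m$, the law of $\chi_k^\alpha$ is not in $\mathcal L_m^\alpha$. Consequently the bound in Theorem 5.2 is attained.*

**Proof.** (i) For $m=0$ take $f(x)=Ax$. Otherwise let $y:\mathbb R\to\mathbb R^n$ be a Borel function of period one that carries the uniform law on $[0,1)$ to the law of $Y$. On $\mathbb R^{d-m}\times\mathbb R^m$ put
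$$f(x',x'')=Ax'+|x''|^\alpha\,y(1/|x''|),\qquad f(x',0)=Ax'.$$
At $\theta=(x',0)$ take $\mathfrak z=\zeta_d$, $c=Ax'$ and $b(r)=r^\alpha$. The quotient in (2.1) is
$$A\zeta_{d-m}+\chi_m^\alpha\,y(1/(r\chi_m)).$$
The variable $1/\chi_m$ has a density. By the Riemann–Lebesgue lemma for bounded periodic functions, $(\chi_m,y(1/(r\chi_m)))\Rightarrow(\chi_m,Y)$ with independent components.

(ii) In a representation of a positive variable we must have $A=0$, $m\ge1$ and $Y>0$ almost surely. Then $\chi_k\sim\chi_mY^{1/\alpha}$. This gives $P\{\chi_k\le\varepsilon\}\ge C\varepsilon^m$ for some $C>0$ and all small $\varepsilon$, whereas that probability is $O(\varepsilon^k)$. For the last assertion, apply (i) to $\chi_{m+1}^\alpha$. □

**Corollary 5.4.** *Let $f:\mathbb R^d\to\mathbb R^n$ be Borel. For each $\theta$, let (1.1) hold in total variation with a nonsingular limit.*

*(i) The set of $\theta$ at which (1.2) holds with a non-normal limit has dimension at most $d-1$.*

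*(ii) For $n=1$, the set of $\theta$ at which $Nf(\mathbf z_N)\Rightarrow\chi_k^2$ has dimension at most $d-k$ if $1\le k\le d$. It is empty if $k>d$.*

**Proof.** Use Proposition 2.2. Part (i) is Theorem 5.2 with $m=0$. For (ii), take $\alpha=2$ and combine Proposition 5.3(ii) with Theorem 5.2 for $m=k-1$, or with Theorem 3.2 when $k>d$. □

## 6. Codimension and the Limit Laws of Lipschitz Mappings

We return to a separable Banach space $Z$. The dilates of an infinite-dimensional Gaussian measure are mutually singular, so Lemma 2.3 is no longer available. A Lipschitz condition takes its place. We measure sets through their finite-dimensional slices.

**Definition 6.1.** Let $\gamma>0$. A closed set $F\subset Z$ is *$\gamma$-thin* if there is a subspace $V$, of finite dimension $p>\gamma$, such that
$$\mathcal H^{p-\gamma}(F\cap(z+V))=0\quad\text{for every }z\in Z.$$
A set has *codimension at least $q$* if, for each $\gamma\in(0,q)$, it is covered by countably many closed $\gamma$-thin sets.

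A thin set is nowhere dense, and it is Lebesgue null in every translate of $V$. So sets of positive codimension are meager and Haar null. By Baire's theorem, a closed subspace of linear codimension $q$ has no larger codimension in this sense.

**Theorem 6.2.** *Let $f:Z\to\mathbb R^n$ be Lipschitz, and let $m\ge0$. Let $E_m$ be the set of $\theta$ at which $f$ has, for some centered Gaussian $\mathfrak z$ in $Z$, a standard limit law that is not the law of*

$$\mathfrak g+\varphi(\zeta_m) \tag{6.1}$$

*for any centered normal $\mathfrak g$ and positively homogeneous Lipschitz $\varphi:\mathbb R^m\to\mathbb R^n$. Then $E_m$ has codimension at least $m+1$.*

*If $Z=\mathbb R^d$, $m<d$, and only nonsingular $\mathfrak z$ are admitted, then $\dim E_m\le d-m-1$.*

**Proof.** We may assume that $f$ is $1$-Lipschitz. Fix $\gamma\in(0,m+1)$. Call a set small if countably many closed $\gamma$-thin sets cover it, and suppose $E_m$ is not small.

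*Step 1: a common law.* For $\theta\in E_m$ choose $X_\theta$ and $\mathfrak z_\theta$ as in the definition of $E_m$, and let $D(\theta)$ be the pair of their laws. Choose $\theta^*$ as in (4.1), with data $X$ and $\mathfrak z$. We shall represent $X$ in the form (6.1).

The sets
$$F(j,\rho)=\{\theta:\beta(\Delta_r(\theta;\mathfrak z),X)\le1/j\ \text{ for all }r<\rho\}$$
are closed. If $\beta(X_\theta,X)+\beta(\mathfrak z_\theta,\mathfrak z)<1/j$, then $\theta\in F(j,\rho)$ for some rational $\rho>0$, because $\Delta_r(\theta;\cdot)$ is $1$-Lipschitz. So by (4.1) there are $\rho_j>0$ such that $F_j=F(j,\rho_j)$ is not $\gamma$-thin.

*Step 2: a slice.* Write $\mathfrak z=\sum\xi_ie_i$, with independent standard normal $\xi_i$ and linearly independent $e_i\in Z$. The series may be finite, and it converges in mean [**5**, §3.5].

If it has at most $m$ terms, Theorem 3.2 applied to $x\mapsto f(\theta^*+\sum x_ie_i)$ already gives (6.1); when $\mathfrak z=0$ we have $X=0$. Otherwise fix $\delta>0$, and choose $p\ge m+1$ such that
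$$\mathfrak w=\sum_{i>p}\xi_ie_i\quad\text{satisfies}\quad E\|\mathfrak w\|\le\delta .$$
Identify $V=\operatorname{span}(e_1,\dots,e_p)$ with $\mathbb R^p$. Then $\mathfrak z=\zeta+\mathfrak w$, with $\zeta$ standard normal in $V$ and independent of $\mathfrak w$. Applying the Cauchy–Schwarz inequality to each functional of norm one gives

$$\|x\|\le\sigma|x|\quad(x\in V),\qquad\text{where }\sigma^2=E\|\mathfrak z\|^2 . \tag{6.2}$$

Put $k=p-m$ and $s=p-\gamma$, so that $s>k-1$. Each $F_j$ meets some translate of $V$ in a set of positive $\mathcal H^s$ measure. Apply Lemma 4.1 to these slices, with $\rho_j/j$ in place of $\rho_j$. We obtain $\theta_j\in F_j$, $r_j<\rho_j/j$ and $K\subset V$.

*Step 3: two magnifications.* Since $Z$ is separable, a subsequence of $\Delta_{r_j}(\theta_j;\cdot)$ converges pointwise to a $1$-Lipschitz mapping $g$. For $h\in K$ take $h_j\to h$ with $\theta_j+r_jh_j\in F_j$. For fixed $t>0$,
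$$\Delta_{r_j}(\theta_j;h_j+t\mathfrak z)-\Delta_{r_j}(\theta_j;h_j)=t\,\Delta_{tr_j}(\theta_j+r_jh_j;\mathfrak z)\Rightarrow tX .$$
Therefore $K$ lies in the projection of
$$\mathcal A=\{(h,u)\in V\times\mathbb R^n: g(h+t\mathfrak z)\sim u+tX\ \text{ for all }t>0\}.$$
Letting $t\downarrow0$ shows that $u=g(h)$ on $\mathcal A$.

For each $t$, the map $x\mapsto g(x+t\mathfrak w)$ is a kernel on $V$. So the functions (5.3), formed with these kernels and with $a=1$, exhibit $\mathcal A$ as a common zero set of analytic functions. Lemma 4.2 gives an analytic map $v\mapsto(h(v),u(v))\in\mathcal A$ on a ball in $\mathbb R^k$, with $h'(0)$ injective.

The maps $g^r(x)=r^{-1}[g(h(0)+rx)-u(0)]$ are $1$-Lipschitz and vanish at $0$. They satisfy
$$g^r\left(\frac{h(rv)-h(0)}r+t\mathfrak z\right)\sim\frac{u(rv)-u(0)}r+tX .$$
Let $\hat g$ be a pointwise limit along a sequence $r\downarrow0$. Rotate the coordinates of $V$ so that the range of $h'(0)$ is $\mathbb R^k\times\{0\}$. Then for some matrix $A$,
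$$\hat g((h,0)+t\zeta+t\mathfrak w)\sim Ah+tX\qquad(h\in\mathbb R^k,\ t>0).$$

*Step 4: splitting.* For each $t$, apply Lemma 4.3 to the kernel $x\mapsto\hat g(x+t\mathfrak w)$. Both sides of (4.3) are now continuous in $x$, so the identity holds at $x=0$. Put $\Gamma_\delta=AA^T$ and $W_\delta=\hat g((0,\zeta'')+\mathfrak w)$. We obtain

$$\hat g((0,t\zeta'')+t\mathfrak w)\sim tW_\delta,\qquad E\,e^{iy\cdot W_\delta}=e^{y\cdot\Gamma_\delta y/2}\,E\,e^{iy\cdot X}. \tag{6.3}$$

Define $\lambda_\delta(x'')=\hat g((0,x''))$ on $\mathbb R^m$. It vanishes at $0$, and it is $\sigma$-Lipschitz by (6.2). By (6.3),

$$\beta(t^{-1}\lambda_\delta(t\zeta_m),W_\delta)\le E\|\mathfrak w\|\le\delta\qquad(t>0). \tag{6.4}$$

*Step 5: removal of the remainder.* Let $\delta\downarrow0$. The dimension $p$ may grow, but $m$, $\sigma$ and $X$ are fixed.

The characteristic function in (6.3) has modulus at most one, while that of $X$ has modulus at least $1/2$ near the origin. So the matrices $\Gamma_\delta$ are bounded. Along a sequence, $\Gamma_\delta\to\Gamma$ and $\lambda_\delta\to\lambda$ locally uniformly, with $\lambda$ Lipschitz.

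By Lévy's continuity theorem, $W_\delta\Rightarrow W$ and $X\sim\mathfrak g+W$, where $\mathfrak g\sim N(0,\Gamma)$ is independent of $W$. By (6.4), $\lambda(t\zeta_m)\sim tW$ for all $t>0$. If $m=0$, this says $W=0$. If $m\geq1$, Lemma 3.1 gives $W\sim\varphi(\zeta_m)$ with $\varphi$ positively homogeneous and Lipschitz. Hence $X$ has the form (6.1), contrary to its choice.

For the last assertion, fix $s>d-m-1$ and take the $\mathcal H^s$-null sets as the small sets. Step 1 then gives $\mathcal H^s(F_j)>0$. The remaining steps apply with $V=\mathbb R^d$ and $\mathfrak w=0$. □

We record the first two cases. Write $\zeta_1^\pm$ for the positive and negative parts of one standard normal variable.

**Corollary 6.3.** *Let $f:Z\to\mathbb R^n$ be Lipschitz. For $\theta$ outside a set of codimension at least one, (1.1) and (1.2) imply that $X$ is centered normal. For $\theta$ outside a set of codimension at least two, they imply that*
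$$X\sim\mathfrak g+y_1\zeta_1^++y_2\zeta_1^-$$
*for some $y_1,y_2\in\mathbb R^n$ and a centered normal $\mathfrak g$ independent of $\zeta_1$. The exceptional sets depend only on $f$.*

**Proof.** Combine Proposition 2.2(ii) with Theorem 6.2 for $m=0$ and $m=1$. □

For instance, let $S$ and $T$ be compact metric spaces. The minimax value $z\mapsto\min_S\max_Tz$ is Lipschitz on $C(S\times T)$. So the corollary applies to sampled minimax problems satisfying (1.1), without convexity or a saddle point.

Theorem 6.2 is sharp. If the support of $\mathfrak z$ has dimension at least $k+m$, choose a continuous linear map $(\Lambda',\Lambda''):Z\to\mathbb R^k\times\mathbb R^m$ that makes $\mathfrak z$ standard normal. Then $f(z)=A\Lambda'z+\varphi(\Lambda''z)$ has the limit $A\zeta_k+\varphi(\zeta_m)$ throughout $\ker\Lambda''$, a subspace of codimension $m$. The same construction with the Euclidean norm on $\mathbb R^{m+1}$ gives the limit $\chi_{m+1}$ on a subspace of codimension $m+1$. By the argument of Proposition 5.3(ii), this law is not of the form (6.1).

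Finally, the dimension bounds cannot be strengthened to rectifiability. Let $C\subset\mathbb R^2$ be a closed von Koch curve whose bending angles tend to zero but are not square summable; see David and Toro [**7**] for such constructions. Every limit of magnifications of $C$ about one of its points is a line, yet countably many rectifiable curves do not cover $C$. For $\mathfrak z=\zeta_2$, the Lipschitz function $\operatorname{dist}(\cdot,C)$ therefore has the non-normal limit $\chi_1$ at every point of $C$.
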